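# THE SMALLEST FULLY EFFICIENT CIRCULAR DESIGNS FOR TOTAL EFFECTS

Claude

*Autonomous unpublished manuscript*

We ask how few blocks a circular design can have if it is to attain the bound of Bailey and Druilhet for total effects, under one-sided neighbor effects and uncorrelated errors. For $t$ treatments in $b$ blocks of length $k$, with $5\le k\le t$, put $\ell=bk/\{t(t-1)\}$. Neighbor balance requires $\ell\ge1$, and the usual orthogonal-array construction of optimal designs has $\ell=k$. We show that the least $\ell$ at which the bound is attained, for some $t$, depends on the arithmetic of $k$. It always exceeds $1/2$. We find it exactly for $k=2n^2$ and $k=2n(n+1)$, where it tends to $1/2$ and to $1$, respectively. Along all other block lengths it tends to infinity. For almost all $k$ it has order $\sqrt k$, with an explicit coefficient, and in the worst case it is asymptotic to $\sqrt{k/2}$. The lower bounds hold for every $t\geq k$. Most of the matching constructions need $t$ to be large.

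**1. Introduction.** A treatment in a field trial or a cross-over trial may act on the next plot or period as well as on its own. If the trial is run to select one treatment for use alone, then the quantity to estimate is the sum of these two effects, called the total effect. Bailey and Druilhet (2004) proved that a circular neighbor-balanced design (CNBD) is universally optimal for total effects, in the sense of Kiefer (1975), when self neighbors are forbidden. They also bounded the information of an arbitrary circular design, and showed that designs whose blocks consist of long runs of equal treatments attain the bound. We call a design *fully efficient* if it attains this bound with a completely symmetric information matrix. For long blocks, a CNBD has efficiency only about one half.

The drawback of their fully efficient designs is size, since every relabelling of one sequence is used as a block. An orthogonal array of type I, when there is one, brings the number of blocks down to $t(t-1)$ for $t$ treatments. This is still $k$ times the number that a CNBD with blocks of length $k$ may need; see the catalog of Azaïs, Bailey and Monod (1993).

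Later work has extended the theory to other models. Druilhet and Tinsson (2012) treated two-sided neighbor effects, and Bailey and Druilhet (2014) gave efficient designs with $t(t-1)$ subjects for a model with interactions. The closest work is that of Kong, Zhang and Zheng (2022). They point out that the available symmetric constructions need a multiple of $t(t-1)$ blocks, characterize all optimal approximate designs by linear equations, and search for exact designs of other sizes by integer programming. We know of no earlier determination of the least size at which those equations can be solved exactly.

The present paper studies that size under the one-sided model. We measure it by the index $\ell=bk/\{t(t-1)\}$, where $b$ is the number of blocks, and we minimize over $t\ge k$. When $k=2n^2$ with $n\ge3$, and $t$ is large and satisfies two divisibility conditions, there is a fully efficient design with fewer blocks than any CNBD. The saving approaches one half as $n$ grows, and no block length $k\ge 5$ allows a saving of one half. Such block lengths are rare, however. Bounded index is possible only along $k=2n^2$ and $k=2n(n+1)$. For almost all $k$ the least index has order $\sqrt k$, and we find it asymptotically. For every $k$, with suitable $t$, the index $k$ of the orthogonal-array construction can be lowered to at most $(1+o(1))\sqrt{k/2}$, and this worst-case constant is sharp.

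These results concern exact attainment of the bound. They do not rule out smaller designs with efficiency close to one.

**2. The designs and their index.** Let $\Omega_{(t,b,k)}$ be the set of circular designs with $t$ treatments and $b$ blocks of $k$ inner plots. Throughout, $5\le k\le t$. Write $d(u,p)$ for the treatment on plot $p$ of block $u$. The border plot carries $d(u,0)=d(u,k)$. Responses are uncorrelated with equal variance, and

$$\mathbb E(Y_{u,p})=\beta_u+\tau_{d(u,p)}+\lambda_{d(u,p-1)},\qquad 1\le u\le b,\quad 1\le p\le k.$$

In matrix form, $\mathbb E(Y)=B\beta+T\tau+L\lambda$. The vector of total effects is $\phi=\tau+\lambda$, and its information matrix is $C_d$. Put $Q_t=I_t-t^{-1}J_t$, where $J_t$ is the matrix of ones.

For a circular sequence of length $k$ in which treatment $i$ occurs $n_i$ times and the treatment changes $m$ times, put

$$c=k-\frac m2-\frac1k\sum_i n_i^2 .$$

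Let $c^*$ be the largest value of $c$. A sequence attaining it is *optimal*. Proposition 8 of Bailey and Druilhet (2004) states that $\operatorname{tr}(C_d)\le bc^*$.

DEFINITION 1. A design $d$ in $\Omega_{(t,b,k)}$ is *fully efficient* if $C_d=bc^*(t-1)^{-1}Q_t$.

By Kiefer's criterion, such a design is universally optimal over $\Omega_{(t,b,k)}$. These are the exact designs that Kong, Zhang and Zheng (2022) call universally optimal.

DEFINITION 2. The *index* of a design in $\Omega_{(t,b,k)}$ is $\ell=bk/\{t(t-1)\}$. We denote by $\ell^*(k)$ the least index of a fully efficient design with block length $k$, over all $b$ and all $t\ge k$.

The average replication is $\ell(t-1)$. The index of a CNBD is a positive integer, but in general $\ell$ need not be an integer. The minimum in Definition 2 exists, because fully efficient designs exist and Lemma 2 below shows that $2\ell c^*$ is an integer for each of them.

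**3. Some combinatorial tools.** In an optimal sequence, each treatment present occupies a single *run* of consecutive plots. We call the circular list of run lengths of an optimal sequence a *pattern*. The first lemma puts Proposition 9 of Bailey and Druilhet (2004) into the form that we need. The short derivation is in the Appendix.

LEMMA 1. *Define $n\ge2$ by $2n(n-1)<k\le2n(n+1)$. Then $c^*=2n^2+O(n)$, and the patterns are as follows, with the runs in any order.*

(a) *If $k=2n(n+1)$, then $c^*=2n^2-1$ and there are three types: (I) $2n+2$ runs of length $n$; (II) $2n$ runs of length $n+1$; (III) $n+1$ runs of length $n$ and $n$ of length $n+1$.*

(b) *Otherwise there are integers $\sigma\in\{-1,1\}$, $j\in\{-1,0,1\}$ and $s<n$ with*

$$k=2n^2+\sigma(jn+s),\qquad 0\le s\le (j+2)n/3. \tag{1}$$

*There is a pattern with $v=2n+\sigma j$ runs, of which $s$ have length $n+\sigma$ and the others have length $n$. All patterns have these run lengths, unless $k=2n^2\pm2n/3$.*

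(c) *If $k=2n^2+2\sigma n/3$ with $\sigma=\pm1$, then a pattern has either $2n$ runs, of which $2n/3$ have length $n+\sigma$, or $2n+\sigma$ runs, of which $n/3$ have length $n-\sigma$. The other runs have length $n$.*

We call $k$ *regular* if it falls under neither (a) nor (c). For regular $k$, the parameters in (1) are determined by $k$ if we take $\sigma=1$ when $s=0$. Every pattern has at least three runs.

For distinct treatments $i$ and $i'$, let $a_{ii'}$ be the number of inner plots with treatment $i$ and left neighbor $i'$. Put $W_{ii'}=\sum_u n_{iu}n_{i'u}$, where $n_{iu}$ is the number of inner plots of block $u$ with treatment $i$. The next lemma is an explicit form, for this model, of optimality equations like those of Kushner (1997) and Kong, Zhang and Zheng (2022).

LEMMA 2. *A design is fully efficient if and only if:*

(i) *every block is an optimal sequence;*

(ii) *$a_{ii'}=a_{i'i}$ for all $i\ne i'$;*

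(iii) *$W_{ii'}-ka_{ii'}/2$ has the same value $K$ for all $i\neq i'$.*

*In that case $K=\ell c^*$.*

PROOF. Put $T_\pm=(T\pm L)/2$, so that $\mathbb E(Y)=B\beta+T_+\phi+T_-(\tau-\lambda)$. Circularity gives $B'T_-=0$ and $T'T=L'L$. Writing $\mathrm{pr}$ for an orthogonal projector, we get

$$C_d=M-T_+'\mathrm{pr}_{(T_-)}T_+,\qquad M=T_+'(I-\mathrm{pr}_{(B)})T_+ .$$

Since $4T_+'T_-=L'T-T'L$, the nonnegative definite matrix $M-C_d$ vanishes exactly when (ii) holds. The trace of $M$ is the sum of the values of $c$ over the blocks. Hence $\operatorname{tr}(C_d)=bc^*$ if and only if (i) and (ii) hold.

The matrix $M$ has zero row sums and off-diagonal entries $(a_{ii'}+a_{i'i})/4-W_{ii'}/k$. Given (i) and (ii), complete symmetry is therefore equivalent to (iii). Comparing off-diagonal entries gives $K/k=bc^*/\{t(t-1)\}$. $\square$

We now remove the treatment labels from these conditions.

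DEFINITION 3. A *link* is a pair of distinct runs of one pattern. Its *weight* is the product of their lengths. It is a *side* if the runs are consecutive, and a *diagonal* otherwise. A *bundle* is a collection of $N$ links, of which an even number $2a$ are sides. Its *value* is its total weight minus $ka/2$, and its *level* is $H=N-a$.

In a fully efficient design, the links joining two given treatments form a bundle of value $K=\ell c^*$. Because $N\ge2a$ and $K>0$, every pair of treatments satisfies

$$H\ge a\qquad\text{and}\qquad H\ge1. \tag{2}$$

Our constructions use two known results.

PROPOSITION 3 [Wilson (1972)]. *Fix $m$ and $v$. Let $t\equiv1\pmod m$ be a sufficiently large prime power, and let $S$ be the subgroup of index $m$ in $\mathbb F_t^\times$. If a coset of $S$ is assigned to each pair $p<q$ in $\{1,\dots,v\}$, then there are $x_1,\dots,x_v$ in $\mathbb F_t$ with every $x_q-x_p$ in its assigned coset.*

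PROPOSITION 4 [Lamken and Wilson (2000), case of one color]. *For a finite family of simple graphs, each with at least one edge, let $\delta_1$ be the greatest common divisor of all vertex degrees and $\delta_2$ that of the numbers of edges. If $t$ is sufficiently large, $\delta_1\mid t-1$ and $2\delta_2\mid t(t-1)$, then the edges of the complete graph on $t$ vertices can be partitioned into copies of members of the family.*

PROPOSITION 5. *Let $K>0$. A fully efficient design of index $K/c^*$ exists for some $t$ if and only if the links of some nonempty finite list of patterns can be partitioned into bundles of value $K$. If there are $g$ bundles, then $t$ may be any sufficiently large prime congruent to $2g+1$ modulo $4g$.*

PROOF. Necessity was noted above. For sufficiency, Dirichlet's theorem gives infinitely many such primes $t$. The subgroup $S$ of index $2g$ has odd order, so $-1\notin S$ and the cosets can be listed as $\pm S_1,\dots,\pm S_g$.

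Direct all links, in such a way that exactly half of the sides in each bundle follow the direction of their patterns. By Proposition 3, the runs of each pattern can be labelled by distinct field elements so that, for each link in bundle $h$, head minus tail lies in $S_h$. Take as blocks the images of these sequences under all maps $x\mapsto ux+w$, with $u\in S$ and $w\in\mathbb F_t$.

Suppose that $i'-i\in S_h$. Each link of bundle $h$ is sent to $(i,i')$ by exactly one map, and $i$ and $i'$ meet in no other way. So the three conditions of Lemma 2 hold. $\square$

Once an index is attained with $t_0$ treatments, it is attained for all large $t\equiv1\pmod{t_0(t_0-1)}$. To see this, apply Proposition 4 to the complete graph on $t_0$ vertices and put a copy of the design on each part.

**4. Exact values of the least index.** In this section we treat the block lengths that admit a pattern with all runs of equal length.

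THEOREM 6. *For every $k\ge5$ we have $\ell^*(k)>1/2$. For $n\ge2$:*

(a) $\ell^*(2n^2)=n/(2n-2)$;

(b) $\ell^*(2n(n+1))=\min\{n^2(n-1),\,2n^2+2n+1\}/(2n^2-1)$;

(c) $\ell^*(n(2n-1))=\ell^*(n(2n+1))=n$.

THEOREM 7. *Let $k=2n^2$ with $n\ge2$. A fully efficient design has $b\ge t(t-1)/\{4n(n-1)\}$. Equality requires*

$$2(n-1)\mid t-1\qquad\text{and}\qquad 4n(n-1)\mid t(t-1).$$

*For each $n$, equality is attained for all sufficiently large $t$ satisfying these conditions.*

PROOF OF THEOREM 6. A block with $v$ runs has $v(v-1)/2$ links and $v$ sides. It therefore contributes $v(v-2)/2$ to the sum of the levels. If $v$ is the largest number of runs in a pattern, (2) gives

$$bv(v-2)\ge t(t-1),\qquad\text{that is,}\qquad \ell\ge \frac{k}{v(v-2)}. \tag{3}$$

In case (b) of Lemma 1, either $v\le2n$, or $v=2n+1$ and $k>2n^2$. In both situations $v(v-2)<2k$, so $\ell>1/2$. For $k=2n(n+1)$ this inequality will follow from part (b) of the theorem.

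(a) Here $v=2n$, $c^*=2n(n-1)$ and a bundle has value $n^2H$. Inequality (3) is the required lower bound. To attain it, take one pattern, bundle its sides in pairs and leave each diagonal by itself. Then apply Proposition 5.

(b) Let a bundle have $x$, $y$ and $z$ links of weights $n^2$, $n(n+1)$ and $(n+1)^2$, respectively. Since $2a\le N$, its value satisfies

$$K=n^2x+n(n+1)(y-a)+(n+1)^2z\ \ge\ \tfrac12n(n-1)N+(2n+1)z. \tag{4}$$

Suppose that a fully efficient design has $K<\min\{n^2(n-1),k+1\}$. As $K$ is an integer, $K\le k$ and so $\ell<2$. The average of $a$ over pairs of treatments is at most $\ell(2n+2)/k=\ell/n<1$. Thus some pair has $a=0$; let its counts be $x_0,y_0,z_0$. It follows that $K\ge n^2$, which excludes $n=2$. Assume now that $n\ge3$.

If $z_0\ge1$, then $K\le k$ forces $K=(n+1)^2$. Every pair then has $z\equiv1\pmod n$ and $x\equiv0\pmod{n+1}$. A pair with $x>0$ would have $N\ge n+2$, and (4) would give $K>(n+1)^2$. So $x=0$ for all pairs, and all blocks have type II. Then every pair has $N=z=1+na/(n+1)$. This is less than $2a$ when $a\ge1$, a contradiction.

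If $z_0=0$, then $n$ divides $K$ and hence divides every $z$. A pair with $z\ge n$ would give $K>k$ in (4). So $z=0$ for all pairs, and all blocks have type I. Then $K=n^2x_0$, and $n$ divides every $a$. Some pair has $a\ge n$ and so $N\ge2n$. Now (4) gives $K\ge n^2(n-1)$, again a contradiction.

The value $n^2(n-1)$ is attained with $2n(n-1)$ patterns of type I, by bundling the sides in sets of $2n$ and the diagonals in sets of $n-1$.

To attain the value $k+1$, order a pattern of type III so that it has one side of weight $n^2$ and $2n$ sides of weight $n(n+1)$. For each such pattern take $A_1/(2n+2)$ patterns of type I and $A_2/(2n)$ of type II, where

$$A_1=n^2-\frac n2-1+\frac1{4n},\qquad A_2=n^2+\frac n2-\frac1{4n}.$$

Denominators are to be cleared at the end. The numbers of links of the three weights are $X$, $Y$ and $X$, where $Y=n(n+1)$ and

$$2X=(2n+1)A_1+n(n+1)=(2n-1)A_2+n(n-1)\ge2Y.$$

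The corresponding numbers of sides are $A_1+1$, $2n$ and $A_2$. Each is at most $Y$, and their sum is $2Y$. We can therefore use all the sides in $Y$ bundles, each with one link of every weight and exactly two sides. The remaining links are diagonals, and they form $X-Y$ pairs with weights $n^2$ and $(n+1)^2$. All these bundles have value $k+1$.

(c) Here $k=nv$ with $v=2n\pm1$. A bundle has value $n^2N-nva/2$, and $c^*=k-v/2-n<n(2n-1)$. Suppose that $\ell<n$. The average of $a$ is $\ell/n<1$, so some pair has $a=0$. Because $v$ is coprime to $2n$, every $a$ is then divisible by $2n$. A pair with $a\ge2n$ gives

$$K\ge(2n^2-nv/2)a\ge n^2(2n-1)>nc^*,$$

a contradiction.

For the construction we lengthen the perfect cyclic designs of Mendelsohn (1977). Let $t\ge k$ be any prime power congruent to $1$ modulo $v$, and let $\omega\in\mathbb F_t$ have order $v$. Use the blocks $(w+u,w+u\omega,\dots,w+u\omega^{v-1})$, with each entry repeated $n$ times. Here $w$ ranges over $\mathbb F_t$ and $u$ over coset representatives of $\langle\omega\rangle$. Before the repetition, each ordered pair occurs once at each circular distance. So Lemma 2 applies, with $b=t(t-1)/v$ and $\ell=n$. $\square$

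PROOF OF THEOREM 7. The inequality is (3). Define a *mosaic* to be a finite collection of directed $2n$-cycles, called faces, in which any two vertices that share a face do so in one of two ways:

- they form a diagonal of one face and share no other;
- they form a side of two faces, with opposite directions, and share no other.

The *graph* of a mosaic joins the vertices that share a face. A vertex in $r$ faces has degree $2(n-1)r$, and a mosaic with $f$ faces has a graph with $2n(n-1)f$ edges.

Equality holds in (3) exactly when every pair has $(N,a)=(1,0)$ or $(2,1)$. Thus the designs attaining it correspond to the mosaics whose graph is complete, and the divisibility conditions are necessary. By Proposition 4, it remains to find mosaics for which the values of $r$ have greatest common divisor one, and likewise the values of $f$.

First, the construction in Theorem 6(a) uses one pattern. It gives a mosaic on some prime number $t_0$ of vertices with $t_0|S|$ faces, and this number is odd.

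Second, take as vertices the triples $(x_1,x_2,x_3)\in\mathbb Z_n^3$ with sum $0$ or $1$. Each of the $3n$ faces is obtained by fixing one coordinate $x_i$. It is traversed by adding $1$ to $x_{i+1}$ when the sum is $0$, and subtracting $1$ from $x_{i+2}$ when the sum is $1$, with subscripts modulo $3$. Two vertices that agree in exactly one coordinate form a diagonal of one face. Two that agree in two coordinates form a side of two faces, with opposite directions. This is a mosaic with $r=3$ and $f=3n$. It is dual to the classical triangular embedding of $K_{n,n,n}$ [Ringel and Youngs (1970)].

Third, take two copies of the second mosaic, one with all directions reversed. Identify the vertices of one face with their copies, and delete that face from both. The result is a mosaic with $f=6n-2$ in which the identified vertices have $r=4$.

Since $\gcd(3,4)=1$ and $\gcd(3n,6n-2)$ divides $2$, these three mosaics suffice. $\square$

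Table 1 lists some values of $\ell^*(k)$. The orthogonal-array construction has index $k$ in each case.

TABLE 1

| $k$ | 6 | 8 | 10 | 12 | 15 | 18 | 21 | 24 | 28 | 32 | 36 | 40 | 50 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $\ell^*(k)$ | 2 | 1 | 2 | 4/7 | 3 | 3/4 | 3 | 18/17 | 4 | 2/3 | 4 | 41/31 | 5/8 |

REMARK. A design with equality in Theorem 7 has $C_d=(t/2)Q_t$. A CNBD of index one has $C_d=(t/2)(1-2/k)Q_t$, by Lemma 4 of Bailey and Druilhet (2004). The former thus estimates every contrast more precisely, with only a fraction $n/(2n-2)$ of the plots.

REMARK. Mosaics with complete graph are a variant of the orientable weakly neighborly polyhedral maps of Altshuler and Brehm (1986), in which the surface may be pinched at vertices. Small cases of such maps can fail to exist; see Nilakantan (2003).

EXAMPLE. For $k=8$ and $t=9$, take the nine blocks

$$(x,\ x+(1,0),\ x+(1,1),\ x+(0,1)),\qquad x\in\mathbb Z_3^2,$$

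and repeat each entry twice. This design is fully efficient. A CNBD of the same size has efficiency $0.75$.

For $k=18$ and $t=241$, start from the hexagon $(0,1,155,170,70,54)$ modulo $241$. Multiply it by the ten numbers $87^i64^h$, with $0\le i\le4$ and $0\le h\le1$. Take all translates and repeat each entry three times. The elements $15$, $64$ and $87$ have orders $3$, $4$ and $5$, and generate the fourth powers. The directed sides of the hexagon are $1$ and $-87$ times the powers of $15$. Its diagonals are $\pm86$, $\pm72$ and $\pm71$ times the powers of $15$, and these three numbers represent the other cosets of the fourth powers. The result is a fully efficient design with $2410$ blocks, whereas neighbor balance would need more than $3200$.

**5. The least index for general block lengths.** The small values in Theorem 6(a) and (b) turn out to be exceptional.

THEOREM 8. *There is an absolute constant $c_0>0$ such that $\ell^*(k)\ge c_0k^{1/4}$ for every $k\ge5$ not of the form $2n^2$ or $2n(n+1)$.*

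THEOREM 9. *As $k\to\infty$ outside a set of natural density zero,*

$$\ell^*(k)\sim\frac n\kappa,\qquad\text{where}\quad \kappa=8-j-\frac{3s}n\in[4,9]$$

*and $n$, $j$, $s$ are given by* (1).

THEOREM 10. $\displaystyle\limsup_{k\to\infty}\ \ell^*(k)\big/\sqrt{k/2}=1.$

Note that $n\sim\sqrt{k/2}$. Bailey and Druilhet (2004) regard $2(t-1)$ replications as more than most experiments can afford. By Theorems 6 and 8, apart from finitely many $k$, full efficiency with average replication below this is possible for some $t$ if and only if $k=2n^2$ or $k=2n(n+1)$. We do not know whether the exponent $1/4$ in Theorem 8 can be raised.

NOTATION 1. For $k$ as in (1), put $\theta=s/(2n)$ and $\gamma=j/2+\theta$. Then $0\le\theta<1/2$, $-1/2\le\gamma<1$ and $\kappa=8-2\gamma-4\theta$. A bundle has *type* $(x,y,z;a)$ if it has $x$, $y$ and $z$ links of weights $n^2$, $n(n+\sigma)$ and $(n+\sigma)^2$, and $2a$ sides. Put $D=y+2z$ and $R=D-\gamma a$.

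The value of such a bundle is

$$K=n^2H+\sigma nR+z. \tag{5}$$

We extend the value, and the quantities $H$, $D$ and $R$, linearly to real types. Suppose that all blocks of a fully efficient design have the run lengths in Lemma 1(b). Counting links shows that the average type over pairs of treatments is

$$(\bar x,\bar y,\bar z;\bar a)=\frac{\bar a}v\bigl((v-s)(v-s-1),\ 2s(v-s),\ s(s-1);\ v\bigr), \tag{6}$$

where $\bar a=\ell v/k$. In particular, $\bar H=(v-2)\bar a$ and $\bar D=2s(v-1)\bar a/v$. As $\bar a$ varies, (6) describes a ray. Let $\bar P(K)$ be the point of this ray with value $K$; it has $\bar a=Kv/(kc^*)$.

5.1. *Lower bounds.* We first show that all pairs in a small design have the same level. This forces a divisibility condition that few block lengths meet. Implied constants in this subsection are absolute.

LEMMA 11. *There is an absolute constant $A$ with the following property. Let $k$ be regular and sufficiently large, and let a fully efficient design have $\ell\le n/\kappa-A\sqrt n$. Then all pairs have the same level $H$, and $H=2\ell(1+O(1/n))$. Moreover $v(v-2)$ divides $H\Gamma$, for an integer $\Gamma$ satisfying*

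$$\begin{aligned}\Gamma&\equiv2s(s+j-1)&&\pmod v,\\ \Gamma&\equiv2s^2+2(\sigma-j-1)s+j^2-2\sigma j&&\pmod{v-2}.\end{aligned} \tag{7}$$

PROOF. From $a\le H$ and $0\le D\le2(H+a)$ we get $z\le2H$ and

$$-H\le-a\le R\le2H+(2-\gamma)a\le(4-\gamma)H. \tag{8}$$

So (5) gives $K=(n^2+O(n))H$. Since $K=\ell c^*$, every pair has $H=2\ell(1+O(1/n))=2\ell+O(1)$. By (6), $\bar a=O(1)$ and $\bar R=4\theta\ell+O(1)$. Because $2+4\theta\le4\le\kappa$, (8) gives $|R-\bar R|\le\kappa\ell+O(1)$. Subtracting from (5) its average, we obtain

$$n|H-\bar H|\le\kappa\ell+O(1)\le n-4A\sqrt n+O(1). \tag{9}$$

For pairs with $a\le\sqrt n$, (8) confines $R$ to an interval of length at most $4\ell+4\sqrt n$. If $A\ge2$, this is at most $n-4\sqrt n$. By (5), the levels of two such pairs differ by less than one, so they have a common value $H_0$.

The other pairs form a proportion at most $\bar a/\sqrt n$ of all pairs, and by (9) their levels are within $2$ of $H_0$. Hence $\bar H-H_0=O(n^{-1/2})$. If $A$ is large enough, (9) now gives $|H-H_0|<1$ for every pair.

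Thus $\bar a=H/(v-2)$. Averaging (5) gives $2(K-n^2H)v(v-2)=H\Gamma$, where

$$\Gamma=\sigma\{4ns(v-1)-(jn+s)v\}+2s(s-1).$$

As $2K$ is an integer, the divisibility follows. Substituting $2n=v-\sigma j$ gives (7). $\square$

PROOF OF THEOREM 8. Since $\ell^*(k)>1/2$, we may assume that $k$ is large. The case $k=2n^2\pm2n/3$ is treated in the Appendix. Let $k$ be regular, and suppose that $\ell\le\delta\sqrt n$ for a small constant $\delta$. Lemma 11 applies, with $H=O(\delta\sqrt n)$.

Since $\bar a<1$, some pair has $a=0$. Let $D_0$ be its value of $D$. Comparing (5) for this pair with the average of (5) gives

$$D_0=\bar D+O(H/n)=2sH/v+O(H/n).$$

So the integers $e=2sH-D_0v$ and $e'=e+2D_0$ are $O(H)$. They are congruent to $2sH$ modulo $v$ and $v-2$, respectively. Multiplying (7) by $2H^2$ shows that

$$v\mid e\{e+2(j-1)H\},\qquad v-2\mid e'^2+2(\sigma-j-1)He'+2(j^2-2\sigma j)H^2 .$$

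Both expressions are $O(\delta^2n)$, so both vanish if $\delta$ is small enough.

The second equation has a rational solution $e'/H$ only if $(\sigma-j-1)^2-2j^2+4\sigma j$ is a square. For $j=\pm1$ this number is $3$ or $-5$. Hence $j=0$, $e\in\{0,2H\}$ and $e'\in\{0,4H\}$. If $D_0=(e'-e)/2$ is positive, it is at least $H$. Then $2sH=D_0v+e\ge2nH$, contradicting $s<n$. So $D_0=e=0$, which means that $s=0$ and $k=2n^2$. $\square$

PROOF OF THE LOWER BOUND IN THEOREM 9. There are $4n$ block lengths for each $n$, and at most three are not regular. Fix $n$, $\sigma$ and $j$. It suffices to show that the hypothesis of Lemma 11 can hold for only $o(n)$ values of $s$.

When it holds, $H\le n$, and so

$$n^2\le v(v-2)\le n\gcd(\Gamma,v)\gcd(\Gamma,v-2).$$

Thus $v$ or $v-2$ has a divisor $m\ge\sqrt n$ that divides the corresponding quadratic in (7). If $s_1<s_2<s_3$ are roots of that quadratic modulo $m$, elimination of its two lower coefficients shows that $m$ divides $2(s_2-s_1)(s_3-s_1)(s_3-s_2)$. Hence $s_3-s_1\ge(m/2)^{1/3}$, and there are $O(n^{5/6})$ roots in $[0,n)$. Since $v$ and $v-2$ have $n^{o(1)}$ divisors, the claim follows. $\square$

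5.2. *Matching constructions.* We use Proposition 5 in a fractional form.

LEMMA 12. *Fix a pattern with the run lengths in Lemma 1(b), and let $K>0$. Suppose that a random bundle has finitely many possible types, all of value $K$, and has expected type $\bar P(K)$. Suppose also that its expected numbers of sides of the three weights are proportional to those in the pattern. Then $\ell^*(k)\le K/c^*$.*

PROOF. Classify links by weight and by whether they are sides. By (6), the expected numbers in the six classes are proportional to those in the pattern. This is a rational linear condition on the probabilities, so they may be taken rational. Clearing denominators partitions the links of some copies of the pattern into bundles of value $K$. $\square$

PROPOSITION 13. *Let $k\to\infty$ through values of the form* (1), *with $\sigma$ and $j$ fixed, $s\ge1$ and $\theta\to\theta_0$.*

(a) *If $\theta_0$ is irrational, then $\limsup\kappa\ell^*(k)/n\le1$.*

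(b) *If $\theta_0$ is rational, then $\limsup\ell^*(k)/n\le1$.*

The proof is in the Appendix. In (a), a very small proportion of pairs is placed on a second level. This removes the obstruction in Lemma 11, and it becomes possible just at the threshold $n/\kappa$.

PROOF OF THE UPPER BOUND IN THEOREM 9. Fix $\varepsilon>0$. Let $\mathcal B$ be the set of regular $k$ with $s\ge1$ and $\ell^*(k)>(1+\varepsilon)n/\kappa$. The limit points of $\theta$, as $k\to\infty$ in $\mathcal B$, form a compact set. By Proposition 13(a), they are all rational. So, for any $\eta>0$, they can be covered by finitely many open intervals of total length less than $\eta$.

All but finitely many members of $\mathcal B$ have $\theta$ in these intervals. For each $n$, this allows at most $12\eta n+O(1)$ of the $4n$ block lengths. Thus $\mathcal B$ has density zero.

Together with the lower bound, this shows that the set where $|\kappa\ell^*(k)/n-1|>\varepsilon$ has density zero for each $\varepsilon$. Letting $\varepsilon$ tend to zero sufficiently slowly with $k$ gives a single exceptional set. $\square$

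PROOF OF THEOREM 10. Theorem 6(c) shows that the upper limit is at least one. Theorem 6 also gives $\ell^*(k)\le n$ when $s=0$ or $k=2n(n+1)$. Any sequence of other block lengths tending to infinity has a subsequence to which Proposition 13 applies. $\square$

## APPENDIX

PROOF OF LEMMA 1. We use Proposition 9 of Bailey and Druilhet (2004) and the remark after it. They show that the run lengths in an optimal sequence differ by at most one. They also show that the optimal numbers of runs are $2n$, $2n+1$ and $2n+2$ if $k=2n(n+1)$, and lie in $\{\lfloor k/n\rfloor,\lceil k/n\rceil\}$ otherwise.

If the runs have lengths $m_1,\dots,m_v$, then

$$c=k-\frac k{2n}-n-\frac1{2nk}\sum_p(m_p-n)(2nm_p-k).$$

This gives (a) and the estimate for $c^*$. Otherwise write $k=2n^2+(i-2)n+r$, with $0\le i\le3$ and $0\le r<n$. If $r=0$, all runs have length $n$.

If $r>0$, there are two candidates. The first has $r$ runs of length $n+1$, and corresponds to $(\sigma,j,s)=(1,i-2,r)$. The second has $n-r$ runs of length $n-1$, and corresponds to $(\sigma,j,s)=(-1,1-i,n-r)$. The value of $c$ for the first exceeds that for the second by $(in-3r)/(2k)$. This gives the range in (1). A tie occurs exactly when $3r=in$, which is case (c). $\square$

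PROOF OF THEOREM 8 FOR $k=2n^2+2\sigma n/3$. Put $n=3m$, and suppose that $\ell\le\sqrt n$ with $n$ large. Write the two run lengths of a link as $n+\sigma\epsilon$ and $n+\sigma\epsilon'$. For a bundle, put $D=\sum(\epsilon+\epsilon')$ and $Z=\sum\epsilon\epsilon'$. Then

$$K=9m^2H+\sigma m(3D-a)+Z.$$

By (2), all entries of $\mathbf u=(H,3D-a,Z)$ are $O(H)$, and hence $O(\ell)=o(m)$. So $K$ determines $\mathbf u$, which is therefore the same nonzero vector for all pairs.

Sum over all pairs, and collect the contributions of the two kinds of block in Lemma 1(c). This shows that $\mathbf u$ is a linear combination of

$$\mathbf u_1=(18m-6,\ 36m-9,\ 2m-1),\qquad \mathbf u_2=\bigl(v(v-2),\ -6m(v-1)-v,\ m(m-1)\bigr),$$

where $v=6m+\sigma$. Hold $\mathbf u$ fixed and regard $\det(\mathbf u,\mathbf u_1,\mathbf u_2)$ as a polynomial in $m$. Its coefficients are integers of size $O(\ell)$, and it vanishes at $n/3$. A nonzero integer root divides the lowest nonzero coefficient, so the polynomial is identically zero.

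The coefficient of $m^3$ shows that $\mathbf u$ is orthogonal to $(2,1,-36)$. The constant term shows that it is orthogonal to $(1,-1,3)$ if $\sigma=1$, and to $(1,-3,21)$ if $\sigma=-1$. So $\mathbf u$ is proportional to $(11,14,1)$ or $(87,78,7)$, respectively. At $m=1$ we have $\mathbf u_1=(12,27,1)$, while $\mathbf u_2$ is $(35,-43,0)$ or $(15,-29,0)$. The determinant is nonzero in both cases, a contradiction. $\square$

PROOF OF PROPOSITION 13(a). Here $0<\theta_0<1/2$. Let $\gamma_0$ and $\kappa_0$ be the limits of $\gamma$ and $\kappa$, and fix $h$ with $2/\kappa_0<h<1$. We show that $\ell^*(k)\le(h/2+o(1))n$.

We write types in the coordinates $[H,D,z,a]$, so that $x=H+a-D+z$ and $y=D-2z$. We use the following fact twice. If $\rho$ tends to an irrational number and $\eta>0$, then there is a fixed $m$ such that, eventually, any $m$ consecutive multiples of $\rho$ are $\eta$-dense modulo one.

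*Choice of $K$.* On the ray (6) we have $R=\rho H$, where

$$\rho=\{2s(v-1)/v-\gamma\}/(v-2)\to2\theta_0.$$

We can therefore choose integers $H_0=hn+o(n)$ and $D_0$ with $\rho H_0-D_0\to0$. Let $K_0$ be the value of the point of the ray with level $H_0$, and let $K$ be the integer with $0\le\sigma(K_0-K)<1$. Then $K\sim hn^3$, and $\bar P(K)$ satisfies

$$0\le\sigma(H_0-\bar H)=O(n^{-2}),\qquad\bar a\to h/2,$$

$$n^{-1}(\bar x,\bar y,\bar z)\to h\bigl((1-\theta_0)^2,\ 2\theta_0(1-\theta_0),\ \theta_0^2\bigr).$$

*Three types of level $H_0$.* Put $z_0=K-n^2H_0-\sigma nD_0$. By (5), $z_0=\bar z+o(n)$, and also $D_0=\bar D+O(1)$. So $P_0=[H_0,D_0,z_0,0]$ is an integer type of value $K$, whose entries $x,y,z$ are positive and of order $n$.

As $\gamma_0$ is irrational, there are fixed positive even integers $a_\pm$ and integers $d_\pm$ for which the numbers $w_\pm=\sigma(\gamma_0a_\pm-d_\pm)$ satisfy $w_-<0<w_+$ and are as small as we wish. Put

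$$P_\pm=[H_0,\ D_0+d_\pm,\ z_0+\sigma n(\gamma a_\pm-d_\pm),\ a_\pm].$$

These are integer types, because $2n\gamma$ is an integer, and they have value $K$. For small $w_\pm$, their entries $x,y,z$ are also positive and of order $n$.

*A type of another level.* Since $h(4-\gamma_0-2\theta_0)=h\kappa_0/2>1$, there is $\alpha\in(0,h)$ such that

$$\Delta=2\theta_0h+1+\gamma_0\alpha\quad\text{satisfies}\quad0<\Delta<2(h+\alpha).$$

So the interval $I=(\max\{0,\Delta-h-\alpha\},\Delta/2)$ is nonempty. Apply the density fact to $2\gamma$. It gives an even integer $a_1=\alpha n+O(1)$ and an integer $d_1$ such that, with $z_1=z_0+\sigma n(\gamma a_1-d_1)$, the ratio $z_1/n$ lies in a fixed compact subinterval of $I$. The integer type

$$P_1=[H_0-\sigma,\ D_0+n+d_1,\ z_1,\ a_1]$$

has value $K$, and its second coordinate is $\Delta n+o(n)$. By the choice of $I$, its entries $x,y,z$ are positive for large $n$. Because $\alpha<h$, it has at least $2a_1$ links.

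*Probabilities.* Give $P_1$ probability $p_1=\sigma(H_0-\bar H)=O(n^{-2})$, so that the expected level is $\bar H$. Give $P_\pm$ probabilities $p_\pm$, and give the remainder to $P_0$. The requirements that $a$ and $z/n$ have expectations $\bar a$ and $\bar z/n$ are two linear equations for $p_\pm$. They converge to

$$p_+a_++p_-a_-=h/2,\qquad p_+w_++p_-w_-=0.$$

This system is nonsingular and has a positive solution with $p_++p_-\le h/4$. So valid probabilities exist for large $n$. The expectation of $D$ is then correct too, by (5).

*Sides.* Choose a pattern in which the $s$ runs of length $n+\sigma$ form $\lceil s/2\rceil$ separate groups. The proportions of its sides with the three weights tend to $1-3\theta_0/2$, $\theta_0$ and $\theta_0/2$, all positive. Choose the sides of $P_1$ arbitrarily; they contribute only $O(1/n)$ to the expectations. The types $P_\pm$ have boundedly many sides and many links of each weight. Their sides can therefore be assigned to the three weights at random in any proportions, and we choose these to supply the remainder.

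Lemma 12 now gives $\ell^*(k)\le K/c^*=(h/2+o(1))n$. Let $h$ decrease to $2/\kappa_0$. $\square$

PROOF OF PROPOSITION 13(b). We return to the coordinates $(x,y,z;a)$. Fix $\mu\in(1,2)$ close to one. We find $K\sim2\mu n^3$ to which Lemma 12 applies; this gives $\ell^*(k)\le(\mu+o(1))n$, as required. Put $n'=n+\sigma$. The following integer vectors have value zero:

$$U=(-n',n,0;0),\qquad V=(0,-n',n;0),$$

$$E=(-\sigma(v-s),\ \sigma(v-2s),\ \sigma s;\ 2),\qquad F=(v-s,s,0;2n).$$

*The case $\theta_0=0$.* Let $K$ be the value of $P_0=(\lfloor2\mu n\rfloor,1,0;1)$. Then $\bar P(K)$ has $\bar a\to\mu$, $\bar y=(2\mu+o(1))s$ and $\bar z=o(n)$. Give the nonnegative types $P_0+U$, $P_0+U+V$ and $P_0+F$ probabilities $p_1$, $p_2$ and $p_3$, where

$$p_3=\frac{\bar a-1}{2n},\qquad p_2=\frac{\bar z}n,\qquad p_1=\frac{\bar y-1+\sigma p_2-sp_3}n.$$

Since $1\le s=o(n)$, these are eventually nonnegative and tend to zero. Give the remainder to $P_0$. The expectations of $y$, $z$ and $a$ are correct. So is that of $x$, because all four types have value $K$.

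Choose a pattern in which no two runs of length $n'$ are consecutive. The required expected number of sides of weight $nn'$ is $4\bar as/v$, which tends to zero. We supply it by making the single link of that weight in $P_0$ a side with suitable probability. All other sides receive weight $n^2$. This is possible because each of the four types has $x\ge2a$ for large $n$.

*The case $\theta_0>0$.* Put $\xi=2\theta_0\in(0,1]$, and let $q$ be its denominator in lowest terms. All limits below are taken after dividing $x,y,z$ by $n$. If $K\sim2\mu n^3$, then $\bar P(K)$ tends to $(\mu\pi;\mu)$, where

$$\pi=\bigl((2-\xi)^2/2,\ \xi(2-\xi),\ \xi^2/2\bigr).$$

Put $\mathbf u=(-1,1,0)$ and $\mathbf w=(1,-2,1)$. The limits of $U$, $V$ and $E$ are $(\mathbf u;0)$, $(\mathbf u+\mathbf w;0)$ and $(\sigma\xi\mathbf w+2\sigma\mathbf u;2)$. Let $\Lambda=\mathbb Z\mathbf u+q^{-1}\mathbb Z\mathbf w$. For each $\mathbf m\in\Lambda$, some fixed integer combination of $U,V,E$ has limit $(\mathbf m;2i)$ with $i\ge0$. Another has limit $(\mathbf 0;2q)$.

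There are independent $\mathbf m_1,\mathbf m_2\in\Lambda$ such that $\mu\pi+\mathbf m_1$ and $\mu\pi+\mathbf m_2$ have positive entries, provided that $\mu$ is close enough to one. If $\xi=1$, take $-\mathbf u$ and $\mathbf u+\mathbf w$. If $\xi<1$, take $\mathbf m_1=\mathbf u+\xi\mathbf w$, for which

$$\pi+\mathbf m_1=(1-\xi+\xi^2/2,\ 1-\xi^2,\ \xi+\xi^2/2).$$

For $\xi\le1/2$ take $\mathbf m_2=\mathbf u$, since the first entry of $\pi$ is at least $9/8$. For $1/2<\xi<1$ take $\mathbf m_2=\mathbf w/q$, since the second entry of $\pi$ exceeds $\xi\ge2/q$.

Fix a small $\eta>0$. Choose an integer type $P_0$ with $a=1$ and limit $(\mu\pi-\eta\mathbf m_1-\eta\mathbf m_2;1)$, and let $K$ be its value. Then $K\sim2\mu n^3$. Obtain three more types of value $K$ by adding to $P_0$ the combinations with limits $(\mathbf m_1;2i_1)$, $(\mathbf m_2;2i_2)$ and $(\mathbf 0;2q)$.

In the coordinates $(y,z,a)$, the four limits span a nondegenerate tetrahedron. The point $(\mu\pi;\mu)$ has barycentric coordinates

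$$\eta,\qquad\eta,\qquad\{\mu-1-2\eta(i_1+i_2)\}/(2q)$$

at the three new vertices, so it is interior for small $\eta$. A point of value $K$ is determined by $(y,z,a)$. Hence $\bar P(K)$ is a convex combination of the four types for large $n$.

Each of these types has bounded $a$, and has $x,y,z$ positive and of order $n$. Its sides can therefore be assigned to the three weights in any proportions, and Lemma 12 applies. $\square$
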